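# Competing with the Best Adjustment Formula: For Minimal Adjustment Sets, the Optimal List Size Is the Width of the Graphical Variance Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph often supplies $K$ valid adjustment formulas, and the investigator rarely knows which of them has well-estimated nuisance functions. We ask what can be learned when one formula, of unknown identity, has nuisance error at most $\epsilon$ and the others are unrestricted. Let $\omega$ be the largest number of formulas that are pairwise incomparable under the graphical criterion for comparing asymptotic variances. For a binary treatment with overlap and a bounded outcome, we use $n$ joint observations to construct a list of at most $\omega$ numbers whose expected distance from the effect is $O(\epsilon+\sqrt{\log(2K)/n})$. For minimal adjustment sets in any DAG, no shorter list is consistent in the worst case, even if $\epsilon=0$ and every node is observed. For a fixed library of at least two minimal sets with $\omega=1$, the minimax rate of a single estimate is $n^{-1/2}+\epsilon$, so the second-order bias of doubly robust estimation is lost. If each sample reveals the variables of only one formula, no library of two or more minimal sets admits a single estimate that is consistent in the worst case.

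## 1 Introduction

Malek and Chiappa [17] treat identification formulas as the arms of a bandit and search for the arm with the smallest cost-adjusted asymptotic variance. Their guarantees require a valid, shrinking bound on the nuisance error of every formula. Without such bounds, variance is not enough to choose a good estimate. A formula can be valid and have a small variance while its propensity score and outcome regression are too complicated to learn.

We study the case where only one formula needs to be accurate, and we do not know which. The graph is correct and all formulas are valid, so any persistent disagreement between them comes from nuisance error. The question is whether data can resolve the disagreement.

Reporting all $K$ estimates is always safe. We determine how much shorter the report can be. The answer involves the graphical order that Henckel et al. [12] and Rotnitzky and Smucler [21] introduced for comparing variances. Write $\omega$ for the width of the library in this order. For a binary treatment with overlap and a bounded outcome, we prove the following.

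1. For arbitrary adjustment sets observed jointly, a list of $\omega$ numbers suffices, with an error controlled by the most accurate formula. If that formula's nuisances belong to known classes with Rademacher complexity $O(n^{-1/2})$, the error is $O(n^{-1/2})$ (Theorem 1).
2. For minimal adjustment sets, $\omega$ numbers are necessary in the worst case. There can be $\omega$ different effects, each supported by a formula with exact nuisances, that no sample size separates uniformly (Theorem 2).
3. For two or more minimal sets, a single estimate based on given nuisance fits has worst-case error at least first order in the best nuisance error (Theorem 3).
4. For two or more minimal sets, observing one formula per sample rules out a uniformly consistent single estimate (Theorem 4).

Thus, for two minimal adjustment sets, joint data can settle a disagreement exactly when the graphical criterion already ranks their variances.

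## 2 Background on Causal Bayesian Networks

### 2.1 Definitions

**Model.** Let $\mathcal G$ be a causal DAG with treatment $X\in\{0,1\}$ and outcome $Y\in[0,1]$, where $X$ is an ancestor of $Y$. The other nodes are real vectors, and some may be hidden. We write $\mathrm{an}$, $\mathrm{de}$ and $\mathrm{pa}$ for ancestors, descendants and parents, and count a node among its own ancestors and descendants. Fix $\kappa\in(0,1/4]$. We consider distributions $P$ that factorize according to $\mathcal G$ and have $P(X=1\mid \mathrm{pa}(X))\ge\kappa$. The target is
$$\tau=\mathbb E[Y\mid \mathrm{do}(X=1)].$$

**Adjustment Set.** An *adjustment set* is a set satisfying the adjustment criterion [22]. It excludes $X$ and all descendants of the other nodes on causal paths from $X$ to $Y$, and it blocks every non-causal path. It is *minimal* if no proper subset is an adjustment set. A *library* is a collection of distinct adjustment sets $Z_1,\dots,Z_K$.

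**Nuisance Functions.** Formula $k$ has nuisances
$$\pi_k=P(X=1\mid Z_k),\qquad \mu_k=\mathbb E[Y\mid X=1,Z_k].$$
We assume $\pi_k>0$, so that $\tau=\mathbb E[\mu_k]$ for every $k$. A *fit* for formula $k$ is a pair of functions $p_k(Z_k)\in[\kappa,1]$ and $m_k(Z_k)\in[0,1]$. Fits are treated as fixed, as they would be after training on separate data. Their error is
$$\mathrm{err}_k(P)=\max\{\|p_k-\pi_k\|_{L^2(P)},\ \|m_k-\mu_k\|_{L^2(P)}\}.$$

### 2.2 The Graphical Criterion for Comparing Adjustment Sets

For adjustment sets $A$ and $B$, write $A\preceq B$ if
$$X\perp_{\mathcal G}B\setminus A\mid A\qquad\text{and}\qquad Y\perp_{\mathcal G}A\setminus B\mid B,X.\tag{1}$$
Under (1), adjusting for $B$ has no larger asymptotic variance than adjusting for $A$ [12, 21]. Smucler et al. [23] study this relation through vertex cuts, and Kim et al. [15] characterize when a uniformly best set exists with hidden variables.

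**Width.** Two sets are *comparable* if $A\preceq B$ or $B\preceq A$. The *width* $\omega$ of a library is its largest number of pairwise incomparable sets. We abbreviate $Z_k\preceq Z_j$ to $k\preceq j$.

Consider a graph with the link $X\to Y$ and one backdoor path $X\leftarrow V_1\leftarrow\dots\leftarrow V_K\to Y$. Its $K$ minimal sets have width one. If the backdoor paths are instead $X\leftarrow W_i\to O_i\to Y$ for $i=1,\dots,d$, a minimal set picks one node from each path. These $2^d$ sets form a Boolean lattice, whose width is $\binom{d}{\lfloor d/2\rfloor}$.

## 3 Background on Robust Estimation

The closest earlier work falls into three groups.

1. **One formula.** The augmented inverse probability weighted (AIPW) estimator has error $O(n^{-1/2}+\epsilon^2)$ when both nuisance errors are at most $\epsilon$ [4, 19]. Matching lower bounds for given fits appear in [1, 14]. Balancing over a whole nuisance class can improve on using only a fit [10, 13].
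2. **Several models for one covariate set.** Multiply robust estimators tolerate many incorrect models for a common pair of nuisances [11]. Robins et al. [20] and Cui and Tchetgen Tchetgen [5] select models by examining how a doubly robust estimate changes when one nuisance is replaced. Our algorithm uses their idea, with penalized comparisons in the style of Goldenshluger and Lepski [8]. Here the formulas have different true nuisances, and the graph determines which replacements are informative.
3. **Several uncertain identification strategies.** Triangulation methods combine formulas whose causal assumptions may fail [2, 6]. In our problem all causal assumptions hold, and only the nuisances are in doubt.

As in list-decodable learning [3], we allow the investigator to return several answers.

> **Experimental Protocol**
>
> **Given:** the graph, the library, a fit for each formula, and a list size $\ell\ge1$.
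>
> **Fixed:** an unknown $P$ with $\min_k\mathrm{err}_k(P)\le\epsilon$.
>
> The investigator observes $n$ independent copies of $(X,Y,Z_1,\dots,Z_K)$ and returns a nonempty list $\mathcal L$ of at most $\ell$ numbers.

The loss is $\mathrm{dist}(\tau,\mathcal L)=\min_{\theta\in\mathcal L}|\theta-\tau|$. The minimax risk is
$$R_n(\ell,\epsilon)=\sup_{\text{state spaces, fits}}\ \inf_{\mathcal L}\ \sup_{P:\,\min_k\mathrm{err}_k(P)\le\epsilon}\mathbb E_P\,\mathrm{dist}(\tau,\mathcal L).$$

## 4 A List Estimator

For a propensity model $p$ and a regression model $m$, possibly from different formulas, let
$$\psi(p,m)=\frac{X(Y-m)}{p}+m.$$
Write $\Psi_n(p,m)$ for its sample average. Comparable formulas can share one doubly robust estimate.

**Lemma 1.** *If $k\preceq j$, then for all functions $p(Z_k)\in[\kappa,1]$ and $m(Z_j)\in[0,1]$,*
$$\mathbb E[\psi(p,m)]-\tau=\mathbb E\Big[\frac{(\pi_k-p)(\mu_j-m)}{p}\Big].$$
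*In particular, the absolute bias is at most $\kappa^{-1}\min\{\|p-\pi_k\|_1,\|m-\mu_j\|_1\}$.*

If formula $k$ is accurate, every estimate that it shares with a comparable formula is therefore close to $\tau$. We score a formula by the disagreement among these estimates.

We state the algorithm for classes $\Pi_k$ and $\mathcal M_k$ of propensity and regression models on $Z_k$. Given fits correspond to singleton classes. For penalties $r_1,\dots,r_K\ge0$, let $D_k(p,m,\theta)$ be the smallest $d\ge0$ such that
$$\begin{aligned}
|\Psi_n(p,m')-\theta|&\le d+r_j&&\text{for all } j\succeq k,\ m'\in\mathcal M_j,\\
|\Psi_n(p',m)-\theta|&\le d+r_j&&\text{for all } j\preceq k,\ p'\in\Pi_j.
\end{aligned}$$

> **Algorithm 1** Cross-formula list
>
> **Input:** the sample and $\{\Pi_k,\mathcal M_k,r_k:k\in[K]\}$
>
> 1. For each $k$, minimize $D_k$ over $\Pi_k\times\mathcal M_k\times[0,1]$. Call the minimizer $(\hat p_k,\hat m_k,\hat\theta_k)$.
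> 2. Set $\gamma_k\leftarrow D_k(\hat p_k,\hat m_k,\hat\theta_k)+r_k$.
> 3. Visit the formulas in increasing order of $\gamma_k$. Keep a formula if it is incomparable with all those already kept.
>
> **Return** $\mathcal L=\{\hat\theta_k:k\text{ was kept}\}$

We assume that the classes are pointwise separable and that the minima are attained. Minimizing only up to a given slack adds that slack to the bounds below. With singleton classes, the algorithm needs at most $K^2$ sample averages.

**Theorem 1.** *For any library of adjustment sets, Algorithm 1 returns at most $\omega$ numbers. The following hold for every $P$ in the model.*

*(a) With singleton classes and zero penalties,*
$$\mathbb E\,\mathrm{dist}(\tau,\mathcal L)\le\frac2\kappa\Big(\min_k\mathrm{err}_k(P)+\sqrt{\frac{2\log(4K)}n}\Big).$$

*(b) Let $\delta\in(0,1)$. Suppose $\mathfrak R_k$ bounds the Rademacher complexity $\mathbb E_\xi\sup_f n^{-1}\sum_i\xi_if(z_i)$ of both $\Pi_k$ and $\mathcal M_k$, for all $z_1,\dots,z_n$. Set*
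$$r_k=\frac{2\mathfrak R_k}{\kappa^2}+\frac1\kappa\sqrt{\frac{2\log(4K/\delta)}n},\qquad a_k=\max\Big\{\inf_{p\in\Pi_k}\|p-\pi_k\|_1,\ \inf_{m\in\mathcal M_k}\|m-\mu_k\|_1\Big\}.$$
*Then, with probability at least $1-\delta$,*
$$\mathrm{dist}(\tau,\mathcal L)\le2\min_k\{r_k+a_k/\kappa\}.$$

The algorithm does not need to know $\mathrm{err}_k$ or $a_k$. For a fixed library, part (b) gives the rate $n^{-1/2}$ as soon as one formula has $a_k=0$ and $\mathfrak R_k=O(n^{-1/2})$. The other classes may be misspecified or arbitrarily large. Hölder balls on $[0,1]^d$ with smoothness above $d/2$ meet this complexity condition. They are the Hölder balls whose regression rate is faster than $n^{-1/4}$.

## 5 Lower Bounds

For minimal adjustment sets, the list of Algorithm 1 cannot be shortened in any graph.

**Theorem 2.** *Let $Z_1,\dots,Z_w$, with $w\ge2$, be pairwise incomparable minimal adjustment sets. Choose any $\tau_1,\dots,\tau_w$ within $1/(128w^2)$ of $1/2$. There are fits such that, for every $n$ and $\eta>0$, there exist $w$ priors on the model with the following properties.*

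1. *Almost every $P$ drawn from prior $k$ has $\mathrm{err}_k(P)=0$ and effect $\tau_k$.*
2. *The $w$ mixture laws of $n$ observations of all nodes are within total variation distance $\eta$ of one common law.*

*Consequently, for any library of minimal adjustment sets, any $\ell<\omega$ and any $n$,*
$$R_n(\ell,0)\ge\frac1{64(\ell+1)^4}.$$

The freedom to choose the $\tau_k$ also rules out voting. Among $w$ incomparable formulas, $w-1$ can agree with each other while the remaining one is correct.

The construction gives each formula a feature that is associated with both treatment and outcome. When that formula is correct, its feature is a confounder. When another formula is correct, the feature acts as a collider, and adjusting for it produces M-bias [9]. Incomparability provides two routes from $X$ to $Y$ that meet the two sets in opposite orders. One route keeps the collider structure out of the correct formula's propensity score. The other keeps it out of that formula's outcome regression.

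The next result shows that the linear dependence on nuisance error in Theorem 1(a) is necessary for a single estimate.

**Theorem 3.** *For any library of $K\ge2$ minimal adjustment sets and any $\epsilon\in[0,1]$,*
$$R_n(1,\epsilon)\ge\max\Big\{\frac{\epsilon}{30},\ \frac1{16\sqrt n}\Big\}.$$
*This holds even if all nodes are observed.*

Combining Theorems 1–3 gives our main conclusion.

**Corollary 1.** *Fix $\kappa$ and a library of minimal adjustment sets. Then $R_n(\ell,0)\to0$ if and only if $\ell\ge\omega$. If $K\ge2$, then uniformly over $n\ge1$ and $\epsilon\in[0,1]$,*
$$R_n(1,\epsilon)\asymp\begin{cases}n^{-1/2}+\epsilon,&\omega=1,\\ 1,&\omega\ge2.\end{cases}$$

For example, let $\omega=1$, $K\ge2$ and $\epsilon=n^{-1/4}$. An investigator who knows which fit is accurate obtains the rate $n^{-1/2}$ from AIPW. One who does not know obtains $n^{-1/4}$ in the worst case. Theorem 1(b) recovers $n^{-1/2}$ when the accurate formula's nuisances lie in known classes of small complexity.

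### 5.1 Observing One Formula at a Time

Under *bandit feedback*, the investigator chooses a formula $k$ in each round, using past data, and observes only $(X,Y,Z_k)$ on a fresh unit. The cross-formula averages of Section 4 are then unavailable.

**Theorem 4.** *For any library of $K\ge2$ minimal adjustment sets, the minimax risk under bandit feedback satisfies $R_n(1,0)\ge2^{-10}$ for every $n$. The infimum in $R_n$ here ranges over all adaptive sampling rules and all estimators.*

### 5.2 The Frontdoor Formula

A set $M$ satisfies the frontdoor criterion if it intercepts every causal path from $X$ to $Y$, no backdoor path from $X$ to $M$ is open, and $X$ blocks every backdoor path from $M$ to $Y$. Its nuisances are $P(X)$, $P(X\mid M)$ and $\mathbb E[Y\mid M,X]$, as in [17].

**Proposition 5.** *Suppose that the empty set is not an adjustment set. Let $Z$ be any adjustment set and $M$ any frontdoor set. There are fits for the two formulas such that, over distributions at which at least one fit is exact, every single estimate has worst-case risk at least $1/16$. This holds for every $n$, even if all nodes are observed.*

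## 6 Discussion

The lower bounds are minimax statements. Their distributions depend on $n$ and have treatment probabilities in $[1/4,3/4]$. We impose no smoothness or positivity on the joint law of the covariates, and no smoothness on the nuisances of the inaccurate formulas.

Minimality cannot simply be dropped from Theorem 2. If $X$, $V_1$ and $V_2$ are independent parents of $Y$, then $\{V_1\}$ and $\{V_2\}$ are incomparable, yet $\tau=\mathbb E[Y\mid X=1]$ is easy to estimate.

We leave open the exact list size for non-minimal sets, and the sharp dependence on $\epsilon$ when $\max\{2,\omega\}\le\ell<K$.

## A Delayed Proofs

### A.1 Proofs from Section 4

*Proof of Lemma 1.* By (1), $P(X=1\mid Z_k,Z_j)=\pi_k$ and $\mathbb E[Y\mid X=1,Z_k,Z_j]=\mu_j$. Hence
$$\mathbb E[\psi(p,m)]=\mathbb E[\pi_k(\mu_j-m)/p+m].$$
Subtracting $\tau=\mathbb E[\mu_j]$ gives the identity. The bound follows because both differences in the numerator have absolute value at most one. ∎

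*Proof of Theorem 1.* The kept formulas are pairwise incomparable, so there are at most $\omega$ of them. We first show that, for every $k$, $p\in\Pi_k$ and $m\in\mathcal M_k$,
$$\mathrm{dist}(\tau,\mathcal L)\le2\big(D_k(p,m,\tau)+r_k\big).\tag{2}$$

Some kept formula $j$, possibly $k$ itself, is comparable with $k$ and has $\gamma_j\le\gamma_k$. Consider $\Psi_n(\hat p_j,m)$ if $j\preceq k$, and $\Psi_n(p,\hat m_j)$ otherwise. This number is within $D_j(\hat p_j,\hat m_j,\hat\theta_j)+r_k$ of $\hat\theta_j$. It is also within $D_k(p,m,\tau)+r_j$ of $\tau$. Therefore
$$|\hat\theta_j-\tau|\le\gamma_j+D_k(p,m,\tau)+r_k.$$
Since $\gamma_j\le\gamma_k\le D_k(p,m,\tau)+r_k$, inequality (2) follows.

**Part (a).** Let $k$ minimize $\mathrm{err}_k$. The quantity $D_k(p_k,m_k,\tau)$ is the largest absolute error of at most $2K$ sample averages. By Lemma 1, each has absolute bias at most $\mathrm{err}_k/\kappa$. Since $|\psi|\le1/\kappa$, Hoeffding's lemma bounds the expected largest absolute deviation from their means by $\kappa^{-1}\sqrt{2\log(4K)/n}$. Apply (2).

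**Part (b).** Fix $k$, $p\in\Pi_k$ and $m\in\mathcal M_k$. The function $\psi$ is $\kappa^{-2}$-Lipschitz in the value of either argument. Symmetrization and contraction give
$$\mathbb E\sup_{m'\in\mathcal M_j}\pm\big(\Psi_n(p,m')-\mathbb E\psi(p,m')\big)\le2\mathfrak R_j/\kappa^2.$$
The same bound holds for the supremum over $p'\in\Pi_j$ with $m$ fixed.

Changing one observation changes each supremum by at most $2/(\kappa n)$. McDiarmid's inequality and a union bound over the $4K$ suprema show that, with probability at least $1-\delta$, each is at most its corresponding $r_j$. On this event Lemma 1 gives
$$D_k(p,m,\tau)\le\kappa^{-1}\max\{\|p-\pi_k\|_1,\|m-\mu_k\|_1\}.$$
Now take $k$ minimizing $r_k+a_k/\kappa$, apply (2), and let $p$ and $m$ approach the infima that define $a_k$. ∎

### A.2 Separators and Ordered Walks

Let $\mathcal G_0$ be the restriction of $\mathcal G$ to $\mathrm{an}(Y)$, with all links out of $X$ deleted. In $\mathcal G_0$, neither $X$ nor $Y$ has a child, and every node has a directed path to one of them. Let $H$ be its moral graph, obtained by joining nodes with a common child and dropping directions.

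We use three standard facts.

- Two sets are d-separated by a third exactly when the third separates them in the moral graph of the subgraph induced by the ancestors of all three [16].
- Every minimal adjustment set lies in $\mathrm{an}(Y)\setminus\mathrm{de}(X)$ [23, 24].
- A subset of $\mathrm{an}(Y)\setminus\mathrm{de}(X)$ is an adjustment set exactly when it separates $X$ from $Y$ in $H$ [23, 24].

For a minimal adjustment set $Z$, let $C_X(Z)$ and $C_Y(Z)$ be the components of $H-Z$ containing $X$ and $Y$. By minimality, each node of $Z$ has a neighbor in both. Thus $Z$ is the outer boundary of $C_X(Z)$, and distinct minimal sets have distinct components $C_X$.

**Lemma 2.** *If $A$ and $B$ are minimal adjustment sets with $C_X(A)\subseteq C_X(B)$, then $A\setminus B\subseteq C_X(B)$ and $A\preceq B$.*

*Proof.* A node of $A\setminus B$ is adjacent to $C_X(A)\subseteq C_X(B)$, so it belongs to $C_X(B)$.

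Since $B$ avoids $C_X(A)$, the set $A$ separates $X$ from $B\setminus A$ in $H$. The ancestors of $\{X\}\cup A\cup B$ include no child of $X$, so their moral graph is a subgraph of $H$. This proves the first d-separation in (1).

The moral graph of $\mathcal G$ restricted to $\mathrm{an}(Y)$ differs from $H$ only in edges at $X$. After deleting $B\cup\{X\}$, its component containing $Y$ is therefore $C_Y(B)$, which avoids $A\setminus B$. This proves the second. ∎

A *walk* will always run from $X$, on the left, to $Y$, on the right, along links of $\mathcal G_0$ in either direction. Nodes may repeat. An interior position is a *collider* if both adjacent links point into it. A *$Z$-position* is a non-collider interior position whose node belongs to $Z$.

After the colliders are deleted from a walk, consecutive nodes are equal or adjacent in $H$. Hence
$$\text{every walk has a $Z$-position, for every minimal adjustment set } Z.\tag{3}$$

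For each collider, fix a directed path in $\mathcal G_0$ from it to $X$ or to $Y$. We call this its *$X$-tail* or *$Y$-tail*. A tail includes its starting node. A $Z$-position is *readable by $Z$* if $Z$ meets every $Y$-tail starting to its left and every $X$-tail starting to its right.

**Lemma 3.** *Let $A$ and $B$ be minimal adjustment sets with $C_X(B)\not\subseteq C_X(A)$. There is a walk, called an $(A,B)$-walk, such that:*

*(a) every $A$-position is strictly to the left of every $B$-position;*

*(b) $X$ and $Y$ occur only at the ends;*

*(c) the last $A$-position is readable by $A$, and the first $B$-position is readable by $B$.*

*Proof.* The connected set $C_X(B)$ must contain a node $a\in A$, since otherwise it would lie in $C_X(A)$. In $H$, travel from $X$ to $a$ inside $C_X(B)$, and then to $Y$ through $C_Y(A)$. The first part avoids $B$, and the part after $a$ avoids $A$. Replace each edge added by moralization with the two links through a common child. The inserted positions are colliders, so the resulting walk satisfies (a).

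Among walks satisfying (a), choose one with the fewest colliders. We claim that every $X$-tail meets $B$. Otherwise, replace the part of the walk before its collider with the reversed tail. The new initial part has no $B$-position, so (a) is preserved and the number of colliders decreases. Symmetrically, every $Y$-tail meets $A$.

An interior occurrence of $X$ or $Y$ would be a collider whose tail consists of that node alone. Such a tail meets neither set, which proves (b).

For (c), consider a $Y$-tail starting to the left of the first $B$-position. Follow the walk to its collider and then follow the tail to $Y$. By (3), this new walk has a $B$-position, which must lie on the tail. All $X$-tails meet $B$ by the claim, so the first $B$-position is readable. The argument for $A$ is symmetric. ∎

### A.3 Worlds and Wires

A *world* is a finite causal model on $\mathcal G$ in which $X$ and $Y$ are binary and every other node consists of a *public* part and a *private* part. Its *public law* is the joint law of $X$, $Y$ and the public parts. Nodes that a construction does not mention are constant.

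Random relabeling hides the private parts from any finite sample. This is the device behind the lower bound of Robins and Ritov [18].

**Lemma 4.** *Fix a world, a sample size $n$ and $\eta>0$. There is a random distribution $P$, factorizing according to $\mathcal G$, in which each private part is replaced by a label in $[0,1]$, such that:*

*(a) almost surely, the effect and all conditional laws of $(X,Y)$ given sets of other nodes are those of the world, after decoding the labels;*

*(b) the mixture law of $n$ observations is within total variation distance $\eta$ of $n$ draws from the public law, accompanied by independent uniform labels.*

*Proof.* For each node other than $X$ and $Y$, and each of its possible values, draw a table of $N$ independent uniform labels. Almost surely all labels are distinct. Given the tables, a node decodes its parents, generates its value as in the world, and draws an independent index uniformly from $[N]$. It reports its public part and the label at that index in the table for its value. This is a relabeling of the world augmented by independent indices, which proves (a).

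If $\mathcal G$ has $v$ nodes, the probability that some node repeats an index within the sample is at most $vn^2/N$. This event is independent of the world's variables. Outside it, the labels are distinct table entries, and hence are uniform and independent of each other and of the world's variables. Take $N\ge vn^2/\eta$. ∎

In particular, a nuisance that depends only on public parts is the same function for almost all tables, and can serve as an exact fit.

We use Lemma 4 as follows. Suppose that $w$ worlds have the same public law, that their effects are at least $\Delta$ apart, and that in each world some fit has error at most $\epsilon$. Suppose also that all fits depend only on public parts. For a list of fewer than $w$ numbers, two of the effects share a nearest list element, so the $w$ losses sum to at least $\Delta$. We may restrict lists to $[0,1]$, making the loss bounded. Averaging over the worlds and letting $\eta\to0$ gives
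$$R_n(w-1,\epsilon)\ge\Delta/w.\tag{4}$$

**Wires.** We next transmit random signs along a walk from Lemma 3. Multiplying signs at colliders is a familiar device from completeness arguments for d-separation [7].

The colliders divide the walk into stretches. Both end links of a stretch point outward, so it has exactly one *source*, a position with two outgoing links. A *wire* is the following mechanism. A node uses a separate coordinate for each role it plays.

1. Each source draws a uniform sign, which is copied privately along its stretch.
2. Collider $j$ computes the product $c_j$ of its two incoming signs. This product is copied along its tail and is public at every tail node before the endpoint.
3. One chosen non-collider position, the *station*, draws a private pair of signs $(e,e')$, called its *noise*. It publishes a sign $\zeta$. The signs on its stretch are changed to $\zeta e$ on its left and $\zeta e'$ on its right.
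4. The node $X$ computes $s$, the product of its incoming sign on the walk and all $c_j$ with $X$-tails. Likewise, $Y$ computes $t$ from its incoming sign and all $c_j$ with $Y$-tails.

Step 3 respects the directions of the links. If the station is a source, $\zeta$ is its uniform sign. If it receives a sign $u$ from the left, it sets $\zeta=ue$ and forwards $\zeta e'$. If it receives $u$ from the right, it sets $\zeta=ue'$ and forwards $\zeta e$. The signs $s$ and $t$ are inputs to the mechanisms of $X$ and $Y$, and are not reported.

Write $c$ for the vector of collider signs. The *reading* at the station is
$$z=\zeta\prod_{\substack{j\text{ to the left}\\ \text{with a $Y$-tail}}}c_j\prod_{\substack{j\text{ to the right}\\ \text{with an $X$-tail}}}c_j.\tag{5}$$
If the station is readable by $Z$, then $z$ is a function of the public parts of $Z$.

**Lemma 5.** *The entries of $(\zeta,c)$ are independent uniform signs, independent of the noise. The same holds for $(z,c)$. Moreover,*
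$$s=ze,\qquad t=ze'.$$
*Positions to the left of the station store functions of $(s,c)$, and positions to its right store functions of $(t,c)$. If $\mathbb E[ee']=0$, the entries of $(s,t,c)$ are independent uniform signs.*

*Proof.* Given the noise, the source signs can be recovered from $(\zeta,c)$ by moving outward from the station. There is one more source than there are colliders, so this correspondence is a bijection. This proves the claims about $(\zeta,c)$ and $(z,c)$.

A sign to the left of the station equals $\zeta e$ times the intervening collider signs. Thus
$$s=\zeta e\prod_{j\text{ to the left}}c_j\prod_{j\text{ with an $X$-tail}}c_j=ze,$$
and every sign to the left is determined by $(s,c)$. The right side is symmetric.

Finally, $s$ is uniform and independent of $(c,e,e')$, while $st=ee'$. This gives the last claim. ∎

A wire is *noiseless* if $e=e'=1$. We also use the noise law $\nu$ that gives probability $1/2$ to $(1,1)$ and $1/4$ to each of $(1,-1)$ and $(-1,1)$. Under $\nu$,
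$$\mathbb E[e]=\mathbb E[e']=\tfrac12,\qquad\mathbb E[ee']=0.$$

Below, $\tilde X=2X-1$ and $\tilde Y=2Y-1$. We specify their mechanisms by their conditional means. When the mechanism of $Y$ uses $X$, the value of $X$ is copied privately along a causal path. No adjustment set meets this path, and no wire depends on $X$.

### A.4 Proofs from Section 5

*Proof of Theorem 2.* By Lemma 2, the components $C_X(Z_i)$ are pairwise non-nested. This is the only consequence of incomparability that we use. We build worlds $1,\dots,w$ with a common public law, such that formula $k$ has public nuisances in world $k$.

**Covariates.** For each ordered pair $(i,k)$ with $i\ne k$, install two wires labeled $(i,k)$:

- one on a $(Z_k,Z_i)$-walk, with its station at the first $Z_i$-position;
- one on a $(Z_i,Z_k)$-walk, with its station at the last $Z_i$-position.

All wires use independent randomness. Let $U_i$, $S_i$ and $T_i$ be the products of $z$, $s$ and $t$, respectively, over the wires with first label $i$. By Lemma 3(c), $U_i$ is a function of the public parts of $Z_i$.

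In world $k$, the wires with second label $k$ have noise law $\nu$, and all others are noiseless. In addition, $X$ and $Y$ multiply $S_k$ and $T_k$, respectively, by their own independent random signs of mean $1/4$. We keep the names $S_k$ and $T_k$ for the results.

By Lemma 5, the public covariates have the same law in every world, and $U=(U_1,\dots,U_w)$ is uniform on $\{\pm1\}^w$. In world $k$,
$$(S_i,T_i)=(U_iE_i,U_iE_i'),$$
where the pairs $(E_i,E_i')$ are independent of each other and of the public covariates, and
$$\mathbb E[E_i]=\mathbb E[E_i']=\tfrac14,\qquad\mathbb E[E_iE_i']=\tfrac1{16}\mathbf 1\{i=k\}.\tag{6}$$

**Treatment.** Let $\alpha=1/(2w)$ and give $\tilde X$ the conditional mean $\alpha\sum_iS_i$. Treatment probabilities lie in $[1/4,3/4]$. Given the public covariates, the mean of $\tilde X$ is $\frac\alpha4\sum_iU_i$ in every world.

**Outcome.** Write functions on $\{\pm1\}^w$ as $f=\sum_If_I\chi_I$, where $\chi_I$ is the product of the coordinates in $I$. Let $\|f\|=\sum_I|f_I|$, which bounds $\max|f|$. Define linear operators by
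$$\Phi\chi_I=4^{-|I|}\chi_I,\qquad J_k\chi_I=\sum_{i\notin I}\chi_{I\cup\{i\}}+\tfrac1{16}\mathbf 1\{k\in I\}\chi_{I\setminus\{k\}}.$$
Checking each $\chi_I$ against (6) shows that, in world $k$,
$$\mathbb E[f(T)\mid U]=\Phi f(U),\qquad\mathbb E\Big[f(T)\sum_iS_i\,\Big|\,U\Big]=\Phi J_kf(U).\tag{7}$$
The same identities hold given all public covariates.

Choose $b_1,\dots,b_w$ with $|b_i|\le1/(2w)$, and let $g=\sum_ib_i\chi_{\{i\}}$. The operator norm of $J_k$ is at most $w$, so that of $\alpha J_k$ is at most $1/2$. For $x=\pm1$ we can therefore define
$$f^{k,x}=(\mathrm{Id}+x\alpha J_k)^{-1}g,\qquad\text{with}\qquad\|f^{k,x}\|\le2\|g\|\le1.$$
In world $k$, give $\tilde Y$ the conditional mean $f^{k,\tilde X}(T)$. By (7),
$$\mathbb E\big[\mathbf 1\{\tilde X=x\}\tilde Y\mid\text{public covariates}\big]=\tfrac12\Phi(\mathrm{Id}+x\alpha J_k)f^{k,x}(U)=\tfrac12\Phi g(U).$$
The right side does not depend on $k$. All worlds thus have the same public law.

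**Nuisances.** Work in world $k$ and write $f=f^{k,1}$. Let $\mathcal F_k$ be the σ-field generated by:

- all variables of the wires whose second label is not $k$;
- $(s,c)$ for the first wire of each label $(i,k)$;
- $(t,c)$ for the second wire of each label $(i,k)$.

On the first wire, all $Z_k$-positions are to the left of the station. On the second, they are all to its right. Lemma 5 shows that the entire value of $Z_k$, including its private parts, is $\mathcal F_k$-measurable.

Given $\mathcal F_k$, the sign $t$ of each first wire and the sign $s$ of each second wire are independent and uniform. The former is a factor of $T_i$, the latter is a factor of $S_i$, and all other factors are known. Hence the variables $(S_i,T_i)_{i\ne k}$ are conditionally independent uniform signs. The variables $S_k$ and $T_k$ are independent noisy copies of the known $U_k$. It follows that $S$ and $T$ are conditionally independent, and that
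$$\mathbb E[\tilde X\mid\mathcal F_k]=\tfrac{\alpha}4U_k,\qquad\mathbb E[\tilde Y\mid X=1,\mathcal F_k]=f_\emptyset+\tfrac14f_{\{k\}}U_k.$$
Both expressions are functions of the public parts of $Z_k$. They therefore equal $2\pi_k-1$ and $2\mu_k-1$. We take these nuisances as the fit of formula $k$.

**Effects.** The vector $T$ is uniform and is unaffected by intervening on $X$. The effect in world $k$ is thus $(1+f_\emptyset)/2$. Comparing the coefficients of $\chi_\emptyset$ and $\chi_{\{k\}}$ in $(\mathrm{Id}+\alpha J_k)f=g$ gives
$$f_\emptyset+\tfrac\alpha{16}f_{\{k\}}=0,\qquad f_{\{k\}}+\alpha f_\emptyset=b_k.$$
The effect is therefore
$$\frac12-\frac{\alpha b_k}{2(16-\alpha^2)}.$$
As $b_k$ varies, this covers every value within $1/(128w^2)$ of $1/2$. Choose $b_k$ to obtain $\tau_k$. Lemma 4 now supplies the priors.

For the risk bound, take $w=\ell+1$ and space the effects by $\Delta=1/(64w^2(w-1))$. Give any remaining formulas constant fits, and apply (4). ∎

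*Proof of Theorem 3.* Distinct minimal sets have distinct components $C_X$, so the library contains $A$ and $B$ with $C_X(B)\not\subseteq C_X(A)$. Install one wire on an $(A,B)$-walk, with its station at the last $A$-position. Consider the following worlds.

| | Noise | Mean of $\tilde X$ | Mean of $\tilde Y$ | Effect |
|---|---|---|---|---|
| World $A$ | none | $s/4$ | $\epsilon(8t-2\tilde X)/15$ | $1/2-\epsilon/15$ |
| World $B$ | $\nu$ | $s/2$ | $\epsilon t$ | $1/2$ |

In world $A$ we have $s=t=z$. The nuisances of $A$ are functions of its public reading $z$, and we take them as its fit.

In world $B$, the set $B$ stores only functions of $(t,c)$, which is independent of $s$. Thus $\pi_B=1/2$ and $|\mu_B-1/2|\le\epsilon/2$. The constant fit $(1/2,1/2)$ has error at most $\epsilon$.

In both worlds, $(\tilde X,\tilde Y,z)$ is independent of $c$, and its law is invariant under flipping all three signs. That law is determined by the three pairwise moments, which in both worlds are
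$$\mathbb E[\tilde Xz]=\tfrac14,\qquad\mathbb E[\tilde Yz]=\tfrac\epsilon2,\qquad\mathbb E[\tilde X\tilde Y]=0.$$
The public laws agree, and (4) gives $R_n(1,\epsilon)\ge\epsilon/30$.

For the second bound, note that the empty set is not an adjustment set, since there are two distinct minimal sets. There is therefore a backdoor path without colliders. It has an interior source and meets $Z_1$. Let the source draw a sign $u$ of mean $\pm h$, where $h=1/(4\sqrt n)$, and copy it publicly along the path. Let $\tilde Y=u$, and let $X$ be an independent fair coin.

The fit $(1/2,(1+u)/2)$ is exact under both choices of the mean, and the two effects differ by $h$. The Kullback–Leibler divergence between the samples is $nh\log\frac{1+h}{1-h}\le3nh^2=3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point bound gives risk at least $h/4$. ∎

*Proof of Theorem 4.* If two of the components $C_X(Z_k)$ are non-nested, the proof of Theorem 2 gives the bound even when all nodes are observed.

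Otherwise, the components form a strict chain. Let $A$ and $B$ have the smallest and second smallest components. On an $(A,B)$-walk, let $u$ be the last $A$-position and $u'$ the first $B$-position. The node at $u'$ is not in $A$. The node at $u$ lies in $A\setminus B$, hence in $C_X(B)$ by Lemma 2, and so it belongs to no library set other than $A$. No formula observes both nodes.

Install one wire. In each world, one of $u,u'$ is the station, and the other publishes the sign that it carries. Define the readings $z_A$ and $z_B$ at these positions by (5). The calculation in Lemma 5 shows that a reading to the left of the station equals $s$, and one to its right equals $t$.

**World $B$.** The station is $u$, with noise law $\nu$, so $z_B=t$. The means of $\tilde X$ and $\tilde Y$ are $s/2$ and $t/4$. Since $B$ stores only functions of $(t,c)$,
$$2\pi_B-1=0,\qquad2\mu_B-1=\tfrac14z_B.$$
The effect is $1/2$.

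**World $A$.** The station is $u'$, so $z_A=s$. Its noise has probabilities $\frac14(1+\frac12e'+\frac4{15}ee')$. Thus $\mathbb E[e]=0$, $\mathbb E[e']=1/2$ and $\mathbb E[ee']=4/15$. The means of $\tilde X$ and $\tilde Y$ are $s/4$ and $t/2-\tilde X/30$. The set $A$ stores only functions of $(s,c)$, and $t=see'$ with $ee'$ independent of $(s,c,X)$. Hence
$$2\pi_A-1=\tfrac14z_A,\qquad2\mu_A-1=\tfrac2{15}z_A-\tfrac1{30}.$$
The effect is $1/2-1/60$.

We take these public nuisances as the fits of $A$ and $B$. In both worlds,
$$\mathbb E[\tilde X\tilde Y]=0,\quad\mathbb E[\tilde Xz_A]=\tfrac14,\quad\mathbb E[\tilde Yz_A]=\tfrac18,\quad\mathbb E[\tilde Xz_B]=0,\quad\mathbb E[\tilde Yz_B]=\tfrac14.$$
Sign symmetry and independence from $c$ show that $(X,Y,c,z_A)$ has the same law in both worlds, and so does $(X,Y,c,z_B)$. Every arm therefore has the same public law in both worlds.

The transcript of an adaptive rule is a function of $n$ complete observations and its own randomness, so Lemma 4(b) applies to it. With independent uniform labels, the transcript has the same law in both worlds, by induction on the rounds. The argument for (4) gives risk at least $1/120$. ∎

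*Proof of Proposition 5.* We use two worlds with no public covariates.

In the first, $X$ is a fair coin that is copied privately along a causal path, and $\tilde Y$ has mean $\tilde X/4$. The nodes of $Z$ are constant, so its nuisances are $1/2$ and $5/8$. The effect is $5/8$.

In the second, a uniform sign $u$ is copied privately from the source of a backdoor path without colliders. Given $u$, the variables $\tilde X$ and $\tilde Y$ are independent with mean $u/2$. This path avoids $M$, since otherwise an initial part of it would be an open backdoor path from $X$ to $M$. The nodes of $M$ are thus constant, and its nuisances are determined by the law of $(X,Y)$. The effect is $1/2$.

In both worlds, $\tilde X$ and $\tilde Y$ have mean zero and $\mathbb E[\tilde X\tilde Y]=1/4$. Take the adjustment fit from the first world and the frontdoor fit from the second. The argument for (4), with $\Delta=1/8$, completes the proof. ∎
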